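# A Sublevel Set Proof of Convergence for the Closed Loop Stochastic Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Barty, Roy and Strugarek introduced a stochastic gradient algorithm for closed-loop problems, in which a kernel spreads a sampled gradient over a neighbourhood of the sample. Their main theorem states that, for a convex cost, the criterion converges almost surely to its minimum along the iterates.

We give a short proof of this theorem by following the distance from the iterates to a sublevel set of the criterion. One inequality shows that this distance converges, whatever the level. At any level above the minimum it also vanishes infinitely often, so its limit is zero. No estimate of the increments of the criterion, no analysis of its oscillations and no smoothing is needed. The only probabilistic limit theorem used is the convergence of nonnegative supermartingales.

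The proof applies to every closed convex feasible set, whereas the original statement requires a vector subspace. Their other convergence theorem follows in a few more lines.

**Keywords:** Stochastic Quasi-Gradient, Closed-Loop Problems, Sublevel Sets, Almost Sure Convergence

## 1. Motivation

This note concerns stochastic optimization problems whose unknown is a feedback:

$$\min_{u\in U^f}\ \mathcal J(u):=\mathbb E\big(j(u(\boldsymbol\xi),\boldsymbol\xi)\big), \tag{1}$$

where $\boldsymbol\xi$ is a random variable and $U^f$ is a set of square integrable functions. In [Barty et al., 2005], problem (1) is solved by a projected gradient method with a biased random direction. The main result of that paper, Theorem 2.3, covers convex costs on a closed subspace $U^f$ and shows that $\mathcal J(u^k)$ tends almost surely to the optimal value $\mathcal J^*$. Its Theorem 2.2 covers strongly convex costs with Lipschitz gradient. (All numbers quoted from that paper refer to the version of 13 May 2005.)

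The usual Lyapunov function, the squared distance to a solution, readily gives $\liminf_k\mathcal J(u^k)=\mathcal J^*$. The difficulty is to turn this lower limit into a limit. In finite dimension one can extract a subsequence converging in norm to a solution, but this is not possible in $L^2$.

The established remedy is to prove a second estimate, which bounds the expected decrease of $\mathcal J$ in one iteration, and to deduce that $\mathcal J(u^k)$ cannot keep oscillating. This is the route of [Barty et al., 2005], who follow [Cohen and Culioli, 1990]; see [Barty et al., 2007] for their general theory of perturbed subgradients. A deterministic lemma of this type appears in [Alber et al., 1998]. Stochastic versions underlie the results of [Geiersbach and Pflug, 2019] and [Pischke, 2026], and a related principle is given in [Li and Milzarek, 2022].

A second remedy is to smooth the criterion. The Moreau envelope serves as a Lyapunov function in [Davis and Drusvyatskiy, 2019]. Recently, [Ou et al., 2026] obtained almost sure rates for constrained nonsmooth problems by a supermartingale argument, using an envelope whose smoothing parameter is tuned along the iterations.

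We keep the usual squared distance and change only its target, from a solution to a sublevel set. Sublevel sets are a classical tool for deterministic subgradient methods (see [Shor, 1985, Kiwiel, 2004]). In dimension one, [Beretta et al., 2026] control the distance to such a set by Markov chains, in order to bound the expected error of the last iterate. Comparing $u^{k+1}$ with a point that depends on $u^k$ is also a known device, used for instance in the envelope method. Our contribution is the observation that the squared distance to every sublevel set is an almost supermartingale in the sense of [Robbins and Siegmund, 1971], and that this fact alone turns the lower limit into a limit. We are not aware of an earlier proof along these lines.

Subsection 2.1 recalls the algorithm, and subsection 2.2 proves the main theorem. Subsection 2.3 recovers the theorem for Lipschitz gradients. The one lemma we need is proved in subsection 2.4.

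## 2. Theoretical framework

**2.1. Algorithm.** We work in the setting of [Barty et al., 2005]:

- $\boldsymbol\xi$ takes its values in $\mathbb R^m$ and has law $\mu$.
- $H$ is the Hilbert space of $\mu$-square integrable maps from $\mathbb R^m$ to $\mathbb R^p$, with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The euclidean norm is written $|\cdot|$.
- $j:\mathbb R^p\times\mathbb R^m\to\mathbb R$ is a normal integrand, differentiable in its first argument. The criterion $\mathcal J:H\to\mathbb R$ has gradient $\nabla\mathcal J(u)=\nabla_u j(u(\cdot),\cdot)\in H$.
- $U^f\subset H$ is nonempty, closed and convex. We write $\mathcal J^*=\inf_{U^f}\mathcal J$, and $U^*$ is the set of solutions of (1).
- $\Pi_S$ is the projection onto a nonempty closed convex set $S\subset H$.

We use three standard facts about such a set $S$: the map $\Pi_S$ is nonexpansive, $S$ is weakly closed, and $S$ is weakly compact if it is bounded.

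The data of the algorithm are a point $u^0\in U^f$, positive numbers $\rho^k,\epsilon^k$, and bounded measurable kernels $K^k:\mathbb R^m\times\mathbb R^m\to\mathbb R$.

**Algorithm 2.1** ([Barty et al., 2005]). Step $k$:

- Sample $\boldsymbol\xi^{k+1}$ with law $\mu$, independent of $\mathcal F^k:=\sigma(\boldsymbol\xi^1,\dots,\boldsymbol\xi^k)$.
- With $r^k:=\nabla\mathcal J(u^k)$, set

$$g^k:=r^k(\boldsymbol\xi^{k+1})\,K^k(\boldsymbol\xi^{k+1},\cdot),\qquad u^{k+1}:=\Pi_{U^f}\big(u^k-\rho^k g^k\big). \tag{2}$$

We write $\mathbb E^k$ for $\mathbb E(\,\cdot\mid\mathcal F^k)$. By independence, it is computed by freezing the past samples and integrating $\boldsymbol\xi^{k+1}$ against $\mu$. Finally, $t_+:=\max(t,0)$.

**2.2. Convergence on a closed convex set.** The following statement contains Theorem 2.3 of [Barty et al., 2005]. There, $U^f$ is a closed subspace, and the gradient satisfies the pointwise bound $|\nabla_u j(x,\xi)|\le c|x|+d$, which implies (5) by the triangle inequality in $L^2$.

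**Theorem 2.2.** *(i) Let $j(\cdot,\xi)$ be convex for almost every $\xi$, and let $\mathcal J$ be coercive on $U^f$.*

*(ii) Suppose that, for some constants $b_1,b_2>0$ and every $k$,*

$$\Big\|r^k-\frac1{\epsilon^k}\int r^k(x)K^k(x,\cdot)\,\mu(dx)\Big\|\le b_1\epsilon^k\big(1+\|r^k\|\big)\quad\text{a.s.}, \tag{3a}$$

$$\int K^k(x,y)^2\,\mu(dy)\le b_2\epsilon^k\quad\text{for all }x\in\mathbb R^m. \tag{3b}$$

*(iii) Suppose that the stepsizes satisfy*

$$\sum_k\rho^k\epsilon^k=\infty,\qquad\sum_k\rho^k(\epsilon^k)^2<\infty,\qquad\sum_k(\rho^k)^2\epsilon^k<\infty, \tag{4}$$

*and that, for some constants $c,d\ge0$,*

$$\|\nabla\mathcal J(u)\|\le c\|u\|+d\quad\text{for all }u\in H. \tag{5}$$

*Then $U^*$ is nonempty. Almost surely, $(u^k)$ is bounded, $\mathcal J(u^k)\to\mathcal J^*$, and all weak cluster points of $(u^k)$ belong to $U^*$.*

*(iv) If in addition $j$ is strongly convex in its first argument with modulus $B>0$, then (1) has exactly one solution $u^*$, and $\|u^k-u^*\|\to0$ almost surely.*

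**Proof :** *The sublevel sets.* Integrating the gradient inequality of $j(\cdot,\xi)$ gives

$$\mathcal J(v)\ge\mathcal J(u)+\langle\nabla\mathcal J(u),v-u\rangle+\frac B2\|v-u\|^2\qquad(u,v\in H), \tag{6}$$

where $B=0$ if $j$ is merely convex. Thus $\mathcal J$ is a supremum of continuous affine functions, and the sets

$$S_\ell:=\{u\in U^f:\mathcal J(u)\le\ell\}$$

are closed and convex. They are bounded by coercivity, hence weakly compact. For $\ell>\mathcal J^*$ they are nonempty and nested, so they have a common point. Therefore $\mathcal J^*$ is finite and $U^*=S_{\mathcal J^*}$ is nonempty.

*One iteration.* Assumptions (3a) and (3b) give respectively

$$\|\mathbb E^kg^k-\epsilon^kr^k\|\le b_1(\epsilon^k)^2(1+\|r^k\|),\qquad \mathbb E^k\|g^k\|^2\le b_2\epsilon^k\,\mathbb E^k|r^k(\boldsymbol\xi^{k+1})|^2=b_2\epsilon^k\|r^k\|^2.$$

Let $v$ be an $\mathcal F^k$-measurable point of $U^f$. By nonexpansiveness, $\|u^{k+1}-v\|\le\|u^k-v-\rho^kg^k\|$. Expanding the square and inserting the two bounds, we get

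$$\begin{aligned}\mathbb E^k\|u^{k+1}-v\|^2\le{}&\|u^k-v\|^2-2\rho^k\epsilon^k\langle r^k,u^k-v\rangle\\&+2b_1\rho^k(\epsilon^k)^2(1+\|r^k\|)\,\|u^k-v\|+b_2(\rho^k)^2\epsilon^k\|r^k\|^2.\end{aligned} \tag{7}$$

*The distance to each sublevel set converges.* Fix $\ell\ge\mathcal J^*$ and define the $\mathcal F^k$-measurable variables

$$v^k:=\Pi_{S_\ell}(u^k),\qquad D^k_\ell:=\|u^k-v^k\|=\operatorname{dist}(u^k,S_\ell),\qquad X^k:=1+(D^k_\ell)^2.$$

They satisfy

$$\big(\mathcal J(u^k)-\ell\big)_+\le\langle r^k,u^k-v^k\rangle\le\|r^k\|\,D^k_\ell. \tag{8}$$

Indeed, if $\mathcal J(u^k)\le\ell$, then $v^k=u^k$ and all three terms vanish. Otherwise, the first inequality follows from (6) and $\mathcal J(v^k)\le\ell$, and the second is the Cauchy–Schwarz inequality.

Since $\|u^k\|\le D^k_\ell+\sup_{v\in S_\ell}\|v\|$, assumption (5) provides a deterministic constant $A$, depending on $\ell$, such that $1+\|r^k\|\le A\sqrt{X^k}$. Since $v^k\in S_\ell$, we also have $D^{k+1}_\ell\le\|u^{k+1}-v^k\|$. Hence (7) with $v=v^k$, together with (8), gives

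$$\mathbb E^kX^{k+1}\le(1+\alpha^k)X^k-2\rho^k\epsilon^k\big(\mathcal J(u^k)-\ell\big)_+, \tag{9}$$

where $\alpha^k:=2b_1A\rho^k(\epsilon^k)^2+b_2A^2(\rho^k)^2\epsilon^k$ is summable by (4). By Lemma 2.7, almost surely,

$$(D^k_\ell)_k\ \text{ has a finite limit,}\qquad\text{and}\qquad\sum_k\rho^k\epsilon^k\big(\mathcal J(u^k)-\ell\big)_+<\infty. \tag{10}$$

*Convergence of the criterion.* With probability one, (10) holds simultaneously for $\ell=\mathcal J^*$ and for all rational $\ell>\mathcal J^*$. Fix such an outcome.

At the level $\ell=\mathcal J^*$, the first part of (10) shows that $(u^k)$ and $(r^k)$ are bounded. As $\sum_k\rho^k\epsilon^k=\infty$, the second part shows that $\liminf_k\mathcal J(u^k)=\mathcal J^*$.

Now let $\ell>\mathcal J^*$ be rational. Then $u^k\in S_\ell$ for infinitely many $k$. The convergent sequence $(D^k_\ell)_k$ thus vanishes infinitely often, so its limit is $0$. By (8), $\limsup_k\mathcal J(u^k)\le\ell$. Letting $\ell$ decrease to $\mathcal J^*$ proves that $\mathcal J(u^k)\to\mathcal J^*$.

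*The iterates.* For each $\ell>\mathcal J^*$, the sequence $(u^k)$ eventually stays in the weakly closed set $S_\ell$. Its weak cluster points therefore lie in $\bigcap_{\ell>\mathcal J^*}S_\ell=U^*$.

Finally, suppose that $B>0$. Take $u\in U^f$ and $u^*\in U^*$, and let $w\in U^f$ be their midpoint. Adding (6) for the pairs $(w,u)$ and $(w,u^*)$ cancels the gradient terms and leaves

$$\frac B4\|u-u^*\|^2\le\mathcal J(u)+\mathcal J(u^*)-2\mathcal J(w)\le\mathcal J(u)-\mathcal J^*. \tag{11}$$

Taking $u\in U^*$ gives uniqueness, and taking $u=u^k$ gives strong convergence. □

**Remark 2.3** (Comparison with the earlier proofs)**.** Inequality (7), for a fixed solution $v$, is the usual starting point. After it, [Barty et al., 2005] use a mean square bound (their Lemma 2.8), a quasi-martingale theorem, a second estimate of the form

$$\mathcal J(u^k)-\mathbb E^k\mathcal J(u^{k+1})\le\delta\rho^k\epsilon^k,$$

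and an oscillation lemma (their Lemma 2.9). In their own setting, [Geiersbach and Pflug, 2019] use the Robbins–Siegmund lemma in place of quasi-martingales, but keep the last two steps. They prove the oscillation lemma with two sequences of stopping times, and localize with a further one, because $\delta$ depends on the random bound of the iterates.

Here these last two steps are replaced by the remark that a convergent sequence with infinitely many zeros tends to zero. This is also why $U^f$ need not be a subspace. Linearity of $\Pi_{U^f}$ was used for the second estimate, since nonexpansiveness and (3b) only bound the mean displacement by a multiple of $\rho^k\sqrt{\epsilon^k}$.

Compared with an envelope of $\mathcal J$, the function $X^k$ has the advantage that it dominates $\|u^k\|^2$ up to a constant factor. It therefore absorbs the growth of the gradient, and no preliminary stability bound is required.

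**Remark 2.4** (Random stepsizes and starting point)**.** Lemma 2.7 allows random $\alpha^k$. The proof is therefore unchanged if $\rho^k$, $\epsilon^k$ and $K^k$ are $\mathcal F^k$-measurable and (3a), (3b) and (4) hold almost surely. This covers Remark 2.5 of [Barty et al., 2005].

An infeasible $u^0\in H$ is also allowed. Inequality (7) still holds for $k=0$ and gives $\mathbb E\|u^1\|^2<\infty$, so the argument can start from $u^1\in U^f$.

**Remark 2.5** (Coercivity)**.** Coercivity can be replaced by the existence of a solution $u^*$. Put $W^k:=1+\|u^k-u^*\|^2$. Then $1+\|r^k\|\le A\sqrt{W^k}$ for some constant $A$, and $D^k_\ell\le\sqrt{W^k}$ because $u^*\in S_\ell$. The second line of (7) is thus at most $\alpha^kW^k$, both for $v=u^*$ and for $v=v^k$. Consequently,

$$\begin{aligned}\mathbb E^kW^{k+1}&\le(1+\alpha^k)W^k-2\rho^k\epsilon^k\big(\mathcal J(u^k)-\mathcal J^*\big),\\ \mathbb E^k\big(W^{k+1}+(D^{k+1}_\ell)^2\big)&\le(1+2\alpha^k)\big(W^k+(D^k_\ell)^2\big).\end{aligned}$$

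Apply Lemma 2.7 to both lines. Almost surely, $(u^k)$ and $(r^k)$ are bounded, $\liminf_k\mathcal J(u^k)=\mathcal J^*$, and $(D^k_\ell)^2$ converges as a difference of convergent sequences. The rest of the proof uses only these facts.

**2.3. Strongly convex costs with Lipschitz gradient.** We now recover Theorem 2.2 of [Barty et al., 2005], including the case in which $\rho^k$ need not tend to zero. That paper requires $\rho^k<B/(2b_2L^2)$ in this case, which implies the bound in (12a).

**Theorem 2.6.** *(i) For almost every $\xi$, let $j(\cdot,\xi)$ be strongly convex with modulus $B>0$, and let its gradient be $L$-Lipschitz. Then (1) has exactly one solution $u^*$.*

*(ii) Suppose that (3a) and (3b) hold, that $\sum_k\rho^k\epsilon^k=\infty$ and $\sum_k\rho^k(\epsilon^k)^2<\infty$, and that one of the following conditions is met:*

$$\nabla\mathcal J(u^*)=0\quad\text{and}\quad\rho^k\le\frac B{b_2L^2}\ \text{ for all }k, \tag{12a}$$

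$$\sum_k(\rho^k)^2\epsilon^k<\infty. \tag{12b}$$

*Then $\|u^k-u^*\|\to0$ and $\mathcal J(u^k)\to\mathcal J^*$ almost surely.*

**Proof :** Inequality (6) with $u=0$ shows that $\mathcal J$ is coercive. Existence and uniqueness follow as above, from the weak compactness of the sets $S_\ell$ and from (11). The map $\nabla\mathcal J$ is $L$-Lipschitz on $H$, so (5) holds. Under (12b), Theorem 2.2 therefore applies.

Assume (12a), and put $D^k:=\|u^k-u^*\|$ and $X^k:=1+(D^k)^2$. Then $\|r^k\|\le LD^k$. Adding (6) for the pairs $(u^k,u^*)$ and $(u^*,u^k)$ gives $\langle r^k,u^k-u^*\rangle\ge B(D^k)^2$.

Take $v=u^*$ in (7). Its last term is at most $B\rho^k\epsilon^k(D^k)^2$, and $(1+LD^k)D^k\le(1+L)X^k$. Hence

$$\mathbb E^kX^{k+1}\le\big(1+2b_1(1+L)\rho^k(\epsilon^k)^2\big)X^k-B\rho^k\epsilon^k(D^k)^2.$$

By Lemma 2.7, almost surely $(D^k)$ converges and $\sum_k\rho^k\epsilon^k(D^k)^2<\infty$, which forces the limit to be $0$. Finally, (6) gives $0\le\mathcal J(u^k)-\mathcal J^*\le\|r^k\|D^k\le L(D^k)^2$. □

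**2.4. A technical lemma.** The lemma used above is a special case of the theorem of [Robbins and Siegmund, 1971]. For completeness, we derive it from Doob's theorem that a nonnegative supermartingale converges almost surely to a finite limit (see [Williams, 1991], Chapter 11).

**Lemma 2.7.** *Let $X^k$, $Y^k$ and $\alpha^k$ be finite, nonnegative, $\mathcal F^k$-measurable random variables, with $\mathbb EX^0<\infty$ and $\sum_k\alpha^k<\infty$ almost surely. Suppose that, for every $k$,*

$$\mathbb E^kX^{k+1}\le(1+\alpha^k)X^k-Y^k.$$

*Then, almost surely, $(X^k)$ has a finite limit and $\sum_kY^k<\infty$.*

**Proof :** Put $Z^k:=X^k+\sum_{i<k}Y^i$ and $P^k:=\prod_{i<k}(1+\alpha^i)$. The hypothesis gives $\mathbb E^kZ^{k+1}\le(1+\alpha^k)Z^k$. Since $P^{k+1}$ is $\mathcal F^k$-measurable, $(Z^k/P^k)$ is a nonnegative supermartingale. Almost surely, it has a finite limit, as does $(P^k)$, and hence so does $(Z^k)$. The nondecreasing sums $\sum_{i<k}Y^i\le Z^k$ then converge, and $(X^k)$ converges by subtraction. □

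## 3. Conclusion

Both convergence theorems of [Barty et al., 2005] follow from the single estimate (7) and the convergence of nonnegative supermartingales. For the main theorem, it suffices to apply (7) at the projection of the current iterate onto a sublevel set. The optimal level gives boundedness and the lower limit of the criterion, and the higher levels give its upper limit.

The kernels enter only through the conditional mean and second moment of $g^k$, and the gradient only through (5) and (6). The proof of Theorem 2.2 therefore applies equally to other projected stochastic subgradient methods in Hilbert spaces that satisfy the same bounds. Like the original proof, it does not give a rate of convergence.
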